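# MODEL-ASSISTED SURVEY ESTIMATION WITH A RANDOMLY RESCALED LASSO, WITHOUT SPARSITY OR EIGENVALUE CONDITIONS

Claude

*Autonomous unpublished manuscript*

The lasso survey regression estimator is known to be asymptotically equivalent to a difference estimator when the covariates are few, or when the regression is sparse and well conditioned. We remove these requirements by multiplying the covariates by independent random factors that tend uniformly to one. The covariates must be bounded, the study variable must have bounded variance, and the penalty must not be too small. The design enters the equivalence only through a variance bound and a maximal inequality. The key result is that the fitted slopes are asymptotically independent of the sample in total variation. For negatively associated designs with inclusion probabilities at least of order $n/N$, it suffices that the normalized penalty dominate $n^{-1/4}\log(Np)$, where $n$ is the expected sample size, $N$ the population size and $p$ the number of covariates. Asymptotic normality and, under an additional design condition, consistent variance estimation carry over from the difference estimator. Examples show that the rescaling cannot be omitted and that the exponent $1/4$ is sharp.

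KEYWORDS: Calibration estimation; Collinearity; Complex surveys; Model-assisted inference; Randomized lasso; Total variation.

## 1. INTRODUCTION

### 1.1 Model-Assisted Estimation with Many Covariates

Let $U=\{1,\dots,N\}$ be a finite population whose total $t_y=\sum_{i\in U}y_i$ is to be estimated. A sample $s$ is drawn by a design with inclusion probabilities $\pi_i>0$ and $\pi_{ik}$. Put $\Delta_{ik}=\pi_{ik}-\pi_i\pi_k$ and $n=\sum_{i\in U}\pi_i$. For any variable $a$ on $U$, write its mean and the Horvitz–Thompson estimator of that mean as

$$Pa=\frac1N\sum_{i\in U}a_i,\qquad \hat Pa=\frac1N\sum_{i\in s}\frac{a_i}{\pi_i}.$$

Covariates $x_i\in\mathbb R^p$ are observed on the sample, and their population totals are known. A fitted intercept $\hat\alpha$ and slope vector $\hat\beta$ give the survey regression estimator

$$\hat t_y=N\hat P(y-\hat\alpha-x^T\hat\beta)+NP(\hat\alpha+x^T\hat\beta).\tag{1}$$

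The population values are fixed throughout, and no model is assumed for them.

### 1.2 Earlier Theory for the Lasso

McConville, Breidt, Lee, and Moisen (2017) fitted the coefficients in (1) by a survey-weighted version of the lasso (Tibshirani 1996). Their main result is that (1) is asymptotically equivalent to a difference estimator when $p$ is fixed and the limiting Gram matrix is positive definite. White, McConville, and Schumacher (2026) give a logistic analogue, also for fixed $p$.

Ta, Shao, Li, and Wang (2020) let $p$ grow, under a sparse linear model and conditions on the covariate distribution. For randomized experiments, Bloniarz, Liu, Zhang, Sekhon, and Yu (2016) and Zhu, Liu, and Yang (2021) give design-based results. These require sparsity $o(\sqrt n/\log p)$ and a condition of restricted eigenvalue type. Sinai, Lei, Luo, and Zheng (2026) treat working models of restricted complexity under strongly Rayleigh designs.

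Sample splitting is another route. An, Dagdoug, Haziza, and Tillé (2026) obtain equivalence for cross-fitted learners when the design makes the folds conditionally independent. Under complete randomization, Kakehi (2026) analyzes a cross-fitted lasso without sparsity or eigenvalue conditions, following the persistence approach of Greenshtein and Ritov (2004).

We use a single fit and only the covariate totals. Sparsity, eigenvalue conditions and conditional independence of folds are all dropped.

### 1.3 Survey Regression Estimation with the Rescaled Lasso

Let $\xi_1,\dots,\xi_p$ be standard exponential variables, independent of each other and of the sample. For a large number $\kappa$, put $\omega_j=\xi_j^{1/\kappa}$ and define

$$(\hat\alpha,\hat\beta)=\operatorname*{argmin}_{\alpha,\beta}\ \frac12\hat P(y-\alpha-x^T\beta)^2+\lambda\sum_{j=1}^p\omega_j|\beta_j|.\tag{2}$$

If $s$ is empty, the coefficients are set to zero. Let $\hat t_{y,\rm lasso}$ denote (1) with these coefficients. It is exactly the estimator of McConville et al. (2017), with penalty $2N\lambda$, applied to the covariates $x_{ij}/\omega_j$.

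The rescaling is slight. Let $L=\log(Np)$. Each $\xi_j$ falls outside $[(Np)^{-1},Np]$ with probability at most $2/(Np)$, so

$$\Omega=\Big\{\max_j|\log\omega_j|\le L/\kappa\Big\}\quad\text{satisfies}\quad\Pr(\Omega)\ge1-2/N.\tag{3}$$

Several ingredients have precedents. Meinshausen and Bühlmann (2010) introduced random penalty factors for variable selection. Optimality conditions were inverted to obtain the density of an estimator by Chaudhuri, Monteleoni, and Sarwate (2011), Zhou (2014), and Tian Harris et al. (2016). An output law that barely depends on the sample is the idea behind perfect generalization (Cummings et al. 2016), and Zrnic and Jordan (2023) use a related stability property for a noisy iterative approximation to the lasso. Lemma A.2 is akin to the Hessian trace bounds of Abernethy, Lee, Sinha, and Tewari (2014). Our contribution is a total variation bound for the exact minimizer of (2), valid under arbitrary collinearity, together with its consequences for surveys.

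## 2. ASYMPTOTIC PROPERTIES OF THE RESCALED LASSO ESTIMATOR

The difficulty in analyzing (1) is that the same sample determines both $\hat\beta$ and the sampling error $(\hat P-P)x$. The usual argument bounds their inner product by a product of norms, which requires accurate estimation of the coefficients. With collinear covariates this may be impossible. We show instead that the two vectors are nearly independent.

The error $\hat t_{y,\rm lasso}-t_y$ is unchanged when constants are added to $y$ or to the covariates. We therefore take $Py=0$ and $Px=0$ from now on. Let $\beta_N$ be any population least squares vector, and define

$$\rho=\min_\beta\Big\{\frac12P(x^T\beta_N-x^T\beta)^2+\lambda\|\beta\|_1\Big\}.\tag{4}$$

A minimizer $\beta_\lambda$ of (4) is an ordinary population lasso, with equal penalty factors. Its fitted values $f_\lambda=x^T\beta_\lambda$ are unique and nonrandom. With $e_\lambda=y-f_\lambda$, the difference estimator and its design variance are

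$$\hat t_{y,\rm diff}=N\hat Pe_\lambda+NPf_\lambda,\qquad V_N={\rm Var}_{\rm p}(\hat t_{y,\rm diff}).$$

By construction, $Pe_\lambda^2\le P(y-x^T\beta)^2+2\lambda\|\beta\|_1$ for every $\beta$.

### 2.1 Design Assumptions

Let $N\ge3$ and $n\ge1$. Define

$$\Gamma=\sup_{a:\,Pa^2\le1}\sqrt n\,{\rm E}_{\rm p}\|(\hat P-P)(xa)\|_\infty,\qquad m=L+\frac{\kappa\rho}{\lambda^2},\qquad \varepsilon_N=\frac{\kappa(\Gamma+\sqrt{mL})}{\lambda\sqrt n}.$$

The numbers $\lambda$ and $\kappa$ are nonrandom. Everything except the constant $K$ may depend on $N$, and limits are taken as $N\to\infty$.

**D1.** ${\rm Var}_{\rm p}(\hat Pa)\le KPa^2/n$ for every variable $a$.

**D2.** $\max_{i,j}|x_{ij}|\le1$, $Py^2\le1$, $0<\lambda\le1$ and $\kappa\ge8L$.

**D3.** $\kappa/L\to\infty$ and $\varepsilon_N\to0$.

**D4.** $\liminf nV_N/N^2>0$ and $V_N^{-1/2}(\hat t_{y,\rm diff}-t_y)\xrightarrow{D}\mathcal N(0,1)$.

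**D5.** $\min_i\pi_i\ge n/(KN)$, the matrix $[\Delta_{ik}/\pi_{ik}]_{i,k\in s}$ has spectral norm $O_P(1)$, and $\hat V(e_\lambda)=V_N+o_P(N^2/n)$, where

$$\hat V(a)=\sum_{i,k\in s}\frac{\Delta_{ik}}{\pi_{ik}}\frac{a_i}{\pi_i}\frac{a_k}{\pi_k}.$$

The next proposition bounds $\Gamma$.

**Proposition 2.1** Suppose that $\max_{i,j}|x_{ij}|\le1$.

(a) Under (D1), $\Gamma\le\sqrt{Kp}$.

(b) Let $U$ be divided into clusters of at most $K_0$ elements, whose selection indicators are negatively associated. Let any subsampling be independent across clusters and of the first stage, and let $\min_i\pi_i\ge n/(K_0N)$. Then (D1) holds with $K=2K_0^2$, and $\Gamma\le C\sqrt L$ with $C$ depending only on $K_0$.

*Remark 1.* With clusters of size one, the negative association in (b) holds for Poisson, simple random, stratified simple random, conditional Poisson, Sampford and Pareto sampling (Joag-Dev and Proschan 1983; Brändén and Jonasson 2012). The sampling fraction may tend to zero.

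*Remark 2.* Under (D2), $\rho\le1/2$ and hence $m\le\kappa/\lambda^2$. Suppose that $\Gamma=O(L/\lambda)$ and

$$\lambda n^{1/4}/L\to\infty.\tag{5}$$

With $a_N=\lambda^2\sqrt n/L^2$ and $\kappa=8La_N^{1/3}$, we get $\varepsilon_N=O(a_N^{-1/2})$. Thus (D3) holds for *every* population satisfying (D2). For the designs in part (b), this permits $\log(Np)=o(n^{1/4})$. For any design satisfying (D1), it permits $p=O(L^2/\lambda^2)$.

*Remark 3.* The limit statements in (D4) and (D5) concern one fixed variable, and parallel assumptions made by McConville et al. (2017). Under (D2) and (D3), $\|f_\lambda\|_\infty\le1/(2\lambda)=o(\sqrt n)$. Consequently (D4) and (D5) hold under simple random sampling if $y$ is bounded, $\limsup n/N<1$ and $\liminf Pe_\lambda^2>0$. This follows from the central limit theorem of Hájek (1960) and from Chebyshev's inequality applied to $\hat Pe_\lambda$ and $\hat Pe_\lambda^2$.

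### 2.2 Asymptotic Results

All proofs are in the appendix. Probabilities refer jointly to $s$ and $\omega$ unless stated otherwise.

We begin with the coefficients. Let $Q_s$ be the conditional law of $\hat\beta$ given $s$. Let $Q$ be the law of the slopes obtained from (2) with $P$ in place of $\hat P$, that is, from a census.

**Theorem 2.1** Under (D1) and (D2), there is a constant $C$ depending only on $K$ such that

$${\rm E}_{\rm p}\,d_{\rm TV}(Q_s,Q)\le C\varepsilon_N.$$

Consequently, on an extended probability space, there is a vector $\tilde\beta\sim Q$, independent of $s$, with $\Pr(\hat\beta\ne\tilde\beta)\le C\varepsilon_N$. The expected number of nonzero entries of $\tilde\beta$ is at most $Cm$.

The theorem holds for each finite $N$. Any statement that holds with design probability at least $1-\delta$ for every fixed slope vector therefore holds for $\hat\beta$ with probability at least $1-\delta-C\varepsilon_N$. Our main application is the following equivalence.

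**Theorem 2.2** Under (D1)–(D3),

$$\frac{\sqrt n}{N}\big(\hat t_{y,\rm lasso}-\hat t_{y,\rm diff}\big)=o_P(1).\tag{6}$$

If $\rho\to0$, then (6) also holds for the difference estimator based on $\beta_N$. Under (D1)–(D4),

$$V_N^{-1/2}(\hat t_{y,\rm lasso}-t_y)\xrightarrow{D}\mathcal N(0,1).$$

Note that $\rho\le\lambda\|\beta_N\|_1$. For the designs in proposition 2.1(b), suitable $\lambda$ and $\kappa$ therefore attain the least squares benchmark of McConville et al. (2017) whenever

$$1+\|\beta_N\|_1=o(n^{1/4}/L).$$

All coefficients may be nonzero, and the Gram matrix may be singular. A vector of bounded Euclidean norm with $k\ge1$ nonzero entries qualifies if $k=o(\sqrt n/L^2)$. Up to logarithmic factors, this is the range that the sparse theory reaches with an eigenvalue condition.

The customary variance estimator remains consistent. Let $\hat e_i=y_i-\hat\alpha-x_i^T\hat\beta$.

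**Theorem 2.3** Under (D1)–(D3) and (D5), $\hat V(\hat e)=V_N+o_P(N^2/n)$.

**Corollary 1** Under (D1)–(D5),

$$\hat V(\hat e)^{-1/2}(\hat t_{y,\rm lasso}-t_y)\xrightarrow{D}\mathcal N(0,1).\tag{7}$$

Moreover, there are sets $O_N\subset\Omega$ with $\Pr(\omega\in O_N)\to1$ such that (6) and (7) hold under the design alone, for every sequence of fixed vectors $\omega\in O_N$.

The factors can thus be drawn once, before sampling, and then treated as constants.

## 3. WEIGHTS FOR THE RESCALED LASSO ESTIMATOR

To obtain weights for other study variables, McConville et al. (2017) applied the model calibration method of Wu and Sitter (2001) and assessed it by simulation. The weights $\{d_i\}_{i\in s}$ are the generalized regression weights for the two regressors $(1,x_i^T\hat\beta)$. They depend on $y$ only through $\hat\beta$, so theorem 2.1 supplies their asymptotic theory.

**Theorem 3.1** Assume (D1)–(D3) and $\liminf Pf_\lambda^2>0$. Let $z$ be any study variable with bounded population variance, and put $B=P(zf_\lambda)/Pf_\lambda^2$. Then

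$$\sum_{i\in s}d_iz_i-t_z=N\hat P(z-Pz-Bf_\lambda)+o_P(N/\sqrt n).$$

No relationship between $z$ and $y$ is required.

## 4. TWO POPULATIONS FOR WHICH THE EQUIVALENCE FAILS

Our results need random factors and a fairly large penalty. Neither requirement can be dropped.

**Theorem 4.1** Let $N$ run through the powers of two, and use Poisson sampling with $\pi_i=1/2$. In each case below there are populations with $p<n$, $\max|x_{ij}|\le1$ and $Py^2\le1$ for which

$$\frac{\sqrt n}{N}(\hat t_{y,\rm lasso}-t_y)\to-\infty\quad\text{in probability}.$$

(a) All factors $\omega_j$ are set to one, $\lambda\to0$ and $\lambda\sqrt{n/\log n}\to\infty$. The failure occurs for every choice of minimizer, although $\beta_N$ can be taken to have a single nonzero entry, equal to one.

(b) The factors are random with any $\kappa\ge8L$, and $\lambda=n^{-\gamma}$ for a fixed $\gamma\in(1/4,1/2)$.

For example, take $\lambda=n^{-1/5}$ in the population of part (a). The ordinary lasso estimator is then not even root-$n$ consistent. After the covariates are multiplied by factors $1+o(1)$, chosen as in remark 2, it is equivalent to the least squares difference estimator.

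Part (b) shows that the exponent in (5) is sharp. Its mechanism is the leverage bias known from least squares adjustment (Lei and Ding 2021).

## 5. SUMMARY

For bounded covariates and a sufficiently large penalty, a vanishing random rescaling makes the survey-weighted lasso slopes asymptotically independent of the sample. Equivalence to a difference estimator then holds without sparsity or eigenvalue conditions, under the design conditions of section 2.1. The same argument covers variance estimation and model calibration weights.

The penalties treated here are larger than those in the fixed-$p$ theorem of McConville et al. (2017). Where cross-fitting applies, it can tolerate smaller ones. Data-driven tuning is covered only in a limited form. If a fixed number of candidate penalties each satisfy (D1)–(D3) and $\rho\to0$, then all their estimators are equivalent to the same difference estimator, and any rule may choose among them. Unrestricted cross-validation is not covered.

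## APPENDIX: PROOFS

The letter $C$ denotes constants depending at most on $K$ or $K_0$, and $\|\cdot\|$ is the Euclidean norm. Put $\lambda_j=\lambda\omega_j$ and $\sigma=\lambda/\kappa$. The $\lambda_j$ are independent, with $\Pr(\lambda_j>t)=\exp\{-(t/\lambda)^\kappa\}$.

### A.1 The Density of the Slopes

Let $\mu$ be the $p$-fold product of Lebesgue measure plus a unit mass at zero.

**Lemma A.1** Let $M$ be positive semidefinite and let $b$ lie in its range. Almost surely,

$$\tfrac12\beta^TM\beta-b^T\beta+\sum_j\lambda_j|\beta_j|$$

has a unique minimizer. Its density with respect to $\mu$ is

$$q_{M,b}(\beta)=\det(M_{AA})\prod_{j\in A}\frac\kappa\lambda\Big(\frac{{\rm sgn}(\beta_j)c_j}{\lambda}\Big)_+^{\kappa-1}\exp\Big(-\sum_{j=1}^p\Big|\frac{c_j}\lambda\Big|^\kappa\Big),\tag{8}$$

where $A$ is the support of $\beta$, $c=b-M\beta$, and an empty determinant equals one.

*Proof.* The quadratic part is bounded below, so a minimizer exists. The minimum value is concave in $(\lambda_1,\dots,\lambda_p)$ and hence differentiable almost everywhere. Every minimizer gives a supergradient $(|\beta_j|)_j$. Almost surely, therefore, all minimizers have the same absolute values, and since they form a convex set they coincide.

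At a unique minimizer, $M_{AA}$ is nonsingular. Otherwise the criterion would be locally affine, and hence locally constant, along a null vector supported on $A$.

A vector $\beta$ is a minimizer exactly when

$$\lambda_j={\rm sgn}(\beta_j)c_j\quad(j\in A),\qquad\lambda_j\ge|c_j|\quad(j\notin A).\tag{9}$$

Fix $A$ and the signs, with $M_{AA}$ nonsingular. The equalities in (9) define an injective affine map from $\beta_A$ to $(\lambda_j)_{j\in A}$ with absolute Jacobian $\det M_{AA}$. Changing variables and integrating out the remaining $\lambda_j$ gives (8). ∎

From now on, $M=P(xx^T)$, $b=P(xy)$ and $q=q_{M,b}$. In sections A.1 and A.2, $\tilde\beta$ is the corresponding minimizer as a function of $\omega$. The symbols $A$ and $c$ refer to $\tilde\beta$, and ${\rm E}_\omega$ is expectation over $\omega$. For any probability density $q'$ with respect to $\mu$,

$${\rm E}_\omega\{q'(\tilde\beta)/q(\tilde\beta)\}\le1.\tag{10}$$

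The next two lemmas follow from three choices of $q'$. Define

$$T={\rm tr}(M_{AA}^{-1}),\qquad u_j=|c_j|/\lambda,\qquad w_j=1\{j\in A\}+u_j^\kappa+2^{-\kappa},\qquad W=\sum_jw_j.$$

**Lemma A.2** Under (D2), $|A|\le T$, ${\rm E}_\omega T\le C\kappa\rho/\lambda^2$ and ${\rm E}_\omega W\le Cm$.

*Proof.* The first claim follows from $(M_{AA}^{-1})_{jj}\ge1/M_{jj}\ge1$.

Take $q'=q_{M+tI,b}$ with $t>0$. The determinant in (8) is multiplied by at least $1+tT$. For $j\notin A$, $c_j$ is unchanged. For $j\in A$, ${\rm sgn}(\tilde\beta_j)c_j$ changes from $\lambda_j$ to $\lambda_j-t|\tilde\beta_j|$. If all these numbers are positive, the exponential factor does not decrease. With $Y=\kappa\sum_j|\tilde\beta_j|/\lambda_j$, it follows that

$$\frac{q'(\tilde\beta)}{q(\tilde\beta)}\ge(1+tT)\prod_{j\in A}\Big(1-\frac{t|\tilde\beta_j|}{\lambda_j}\Big)_+^{\kappa-1}\ge1-tY+tT(1-tY)_+.$$

By (10), ${\rm E}_\omega\{T(1-tY)_+\}\le{\rm E}_\omega Y$. Letting $t\downarrow0$ gives ${\rm E}_\omega T\le{\rm E}_\omega Y$.

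Comparing the criterion at $\tilde\beta$ and at $\beta_\lambda$ gives $\sum_j\lambda_j|\tilde\beta_j|\le\max(1,\omega_{\max})\rho$. Hence

$$Y\le\kappa\rho\lambda^{-2}\max(1,\omega_{\max})\,\omega_{\min}^{-2}.$$

Since $\kappa\ge8L\ge8$, both ${\rm E}_\omega\omega_{\max}^2\le p^{2/\kappa}$ and ${\rm E}_\omega\omega_{\min}^{-4}=p^{4/\kappa}{\rm E}\,\xi_1^{-4/\kappa}$ are bounded. The Cauchy–Schwarz inequality proves the second claim.

Finally, let $q'$ be (8) with $\lambda$ replaced by $2^{1/\kappa}\lambda$. Then $q'/q=2^{-|A|}\exp(\frac12\sum_ju_j^\kappa)$. By (10) and Jensen's inequality,

$${\rm E}_\omega\sum_ju_j^\kappa\le2\log2\;{\rm E}_\omega|A|.$$

Since $p2^{-\kappa}\le1$, the third claim follows. ∎

For $g\in\mathbb R^p$, let $r(g)$ be the factor by which (8), evaluated at $\tilde\beta$, changes when $c$ is replaced by $c+g$ and the determinant is held fixed. Put $v=\nabla\log r(0)$ and $S=\max_{i\in U}|x_i^Tv|$.

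**Lemma A.3** Assume (D2). On $\Omega$, for every $g$ with $\|g\|_\infty\le\sigma$,

$$\log r(g)\ge v^Tg-C\sigma^{-2}\sum_jw_jg_j^2.\tag{11}$$

Moreover, ${\rm E}_\omega(S1_\Omega)\le C\sqrt{mL}/\sigma$.

*Proof.* On $\Omega$ we have $|c_j|=\lambda_j\ge\lambda/2$ for $j\in A$, so $|g_j/c_j|\le1/4$. Thus

$$\log r(g)=(\kappa-1)\sum_{j\in A}\log(1+g_j/c_j)-\lambda^{-\kappa}\sum_j\big(|c_j+g_j|^\kappa-|c_j|^\kappa\big).$$

Each term in the first sum falls short of its linear approximation by at most $4\kappa g_j^2/\lambda^2\le g_j^2/\sigma^2$. For the second sum, let $\bar u_j=\max(u_j,1/2)$. For $|t|\le\sigma$, the second derivative of $|c_j+t|^\kappa/\lambda^\kappa$ is at most

$$\sigma^{-2}(\bar u_j+1/\kappa)^{\kappa-2}\le\sigma^{-2}\bar u_j^{\kappa-2}(1+2/\kappa)^\kappa\le C\sigma^{-2}(u_j^\kappa+2^{-\kappa}).$$

Taylor's theorem gives (11).

Each $x_i$ lies in the range of $M$. For $0<t\le\sigma$, apply (10) and (11) to $q'=q_{M,b\pm tx_i}$. This shows that

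$$Z=1_\Omega\sum_{i\in U}\sum_\pm\exp(\pm tx_i^Tv-Ct^2W/\sigma^2)$$

has expectation at most $2N$. On $\Omega$, $tS\le\log(1+Z)+Ct^2W/\sigma^2$. Jensen's inequality and lemma A.2 yield

$${\rm E}_\omega(S1_\Omega)\le CL/t+Ctm/\sigma^2.$$

Take $t=\sigma\sqrt{L/m}$, which is at most $\sigma$. ∎

### A.2 Proof of Theorem 2.1

We may assume $\varepsilon_N\le1$. Eliminating the intercept from (2) shows that, for nonempty $s$, $Q_s$ has density $\hat q=q_{\hat M,\hat b}$, where

$$\bar x=\hat Px/\hat P1,\qquad\hat M=\hat P(xx^T)-\bar x\,\hat Px^T,\qquad\hat b=\hat P(xy)-\bar x\,\hat Py.$$

The vector $\hat b$ lies in the range of $\hat M$, since these are the terms of a least squares problem. We use the identity

$$d_{\rm TV}(Q_s,Q)={\rm E}_\omega\{1-\hat q(\tilde\beta)/q(\tilde\beta)\}_+.\tag{12}$$

The ratio is evaluated at the census solution. We can therefore fix $\omega$ and average over $s$ first, with $\tilde\beta$, $A$, $v$ and the $w_j$ held fixed.

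Let $\tilde e=y-x^T\tilde\beta$. Then $P\tilde e=0$, and comparison with $\beta=0$ gives $P\tilde e^2\le1$. Let $h_i=M_{AA}^{-1/2}x_{iA}$, so that $Ph=0$ and $P(hh^T)=I$. By (8),

$$\hat q(\tilde\beta)/q(\tilde\beta)=\det(I+F)\,r(g),$$

where

$$F=(\hat P-P)(hh^T)-\frac{\hat Ph\,\hat Ph^T}{\hat P1},\qquad g=(\hat P-P)(x\tilde e)-\bar x\,\hat P\tilde e.$$

Both factors are nonnegative, so the integrand in (12) is at most

$$\{1-\det(I+F)\}_++\{1-r(g)\}_+.$$

By (D1), the event $\hat P1<1/2$ has probability at most $4K/n$. The design expectations in the next two paragraphs are restricted to its complement.

*The determinant.* If the Frobenius norm satisfies $\|F\|_F\le1/2$, then $\log\det(I+F)\ge{\rm tr}F-\|F\|_F^2$. Hence, in all cases,

$$\{1-\det(I+F)\}_+\le|{\rm tr}F|+2\|F\|_F.$$

By the Cauchy–Schwarz inequality,

$$\|h_i\|^4=(x_{iA}^TM_{AA}^{-1}x_{iA})^2\le|A|\,x_{iA}^TM_{AA}^{-2}x_{iA},$$

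so $P\|h\|^4\le|A|T\le T^2$. Applying (D1) to $\|h\|^2$ and to the entries of $hh^T$ and $h$ gives

$${\rm E}_{\rm p}\{1-\det(I+F)\}_+\le C\Big(\frac T{\sqrt n}+\frac{|A|}n\Big)\le\frac{CT}{\sqrt n}.\tag{13}$$

*The other factor.* The vector $\bar x$ is a convex combination of the $x_i$. Hence $\|\bar x\|_\infty\le1$ and $|\bar x^Tv|\le S$. From (D1) and the definition of $\Gamma$,

$${\rm E}_{\rm p}\|g\|_\infty\le\frac{\Gamma+\sqrt K}{\sqrt n},\qquad{\rm E}_{\rm p}|v^Tg|\le\frac{2S\sqrt K}{\sqrt n},\qquad{\rm E}_{\rm p}g_j^2\le\frac{4K}n.$$

Use Markov's inequality for the event $\|g\|_\infty>\sigma$, and (11) on its complement. For $\omega\in\Omega$,

$${\rm E}_{\rm p}\{1-r(g)\}_+\le C\Big(\frac{\Gamma+1}{\sigma\sqrt n}+\frac S{\sqrt n}+\frac W{n\sigma^2}\Big).\tag{14}$$

*Conclusion.* Average (13) and (14) over $\omega$, using (3) and lemmas A.2 and A.3:

$${\rm E}_{\rm p}d_{\rm TV}(Q_s,Q)\le C\Big(\frac1n+\frac m{\sqrt n}+\frac{\Gamma+\sqrt{mL}}{\sigma\sqrt n}+\frac m{n\sigma^2}\Big).$$

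Because $\sqrt m\le\sqrt\kappa/\lambda\le1/\sigma$ and $\varepsilon_N\le1$, each term in parentheses is at most $\varepsilon_N$.

For each $s$, couple $Q_s$ and $Q$ maximally. The second coordinate has conditional law $Q$ for every $s$, and so is independent of $s$. The bound on its support size is in lemma A.2. ∎

### A.3 Proofs of Theorems 2.2, 2.3 and 3.1 and Corollary 1

Every statistic concerned is a function of $(s,\hat\beta)$. By theorem 2.1, it suffices to prove the three theorems with $\hat\beta$ replaced by a census solution $\tilde\beta$ independent of $s$. By (3), we may condition on its factors and assume that they lie in $\Omega$. Condition (D3) implies $\lambda\sqrt n\to\infty$, and (D1) gives $\hat P1=1+O_P(n^{-1/2})$.

Put $\tilde f=x^T\tilde\beta$, $\tilde e=y-\tilde f$ and $D=\tilde f-f_\lambda$. Each of the two census criteria, with factors $\omega_j$ and with equal factors, exceeds its minimum by at least $PD^2/2$ at the minimizer of the other. Adding these two inequalities gives

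$$PD^2\le\sum_j(\lambda_j-\lambda)(|\beta_{\lambda j}|-|\tilde\beta_j|).$$

On $\Omega$, $|\omega_j-1|\le2L/\kappa$. Comparison with zero gives $\lambda\|\beta_\lambda\|_1\le1/2$ and $\lambda\|\tilde\beta\|_1\le1$. Therefore

$$PD^2\le3L/\kappa\to0,\qquad\|\tilde f\|_\infty\le1/\lambda.\tag{15}$$

Since $D$ does not depend on $s$ and $PD=0$, (D1) and Markov's inequality give

$$\hat PD=o_P(n^{-1/2}),\qquad\hat PD^2=o_P(1).\tag{16}$$

*Theorem 2.2.* The fitted intercept is $\hat P\tilde e/\hat P1$, so

$$\hat t_{y,\rm lasso}-t_y=N\frac{\hat Pe_\lambda-\hat PD}{\hat P1},\qquad\hat t_{y,\rm diff}-t_y=N\hat Pe_\lambda.$$

As $\hat Pe_\lambda=O_P(n^{-1/2})$, (16) proves (6). The version with $\beta_N$ follows from (D1) and $P(x^T\beta_N-f_\lambda)^2\le2\rho$. Normality follows from (D4). ∎

*Theorem 2.3.* We have $\hat e-e_\lambda=-D-\hat P\tilde e/\hat P1$. Thus $\hat P(\hat e-e_\lambda)^2=o_P(1)$ and $\hat P(\hat e+e_\lambda)^2=O_P(1)$. Under (D5), $\sum_{i\in s}a_i^2/\pi_i^2\le KN^2\hat Pa^2/n$ for every $a$. Hence

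$$|\hat V(\hat e)-\hat V(e_\lambda)|\le O_P(N^2/n)\{\hat P(\hat e-e_\lambda)^2\,\hat P(\hat e+e_\lambda)^2\}^{1/2}=o_P(N^2/n).\qquad∎$$

*Corollary 1.* Slutsky's theorem gives (7). For the second statement, return to the original factors and put

$$\delta_N(\omega)={\rm E}_{\rm p}\min\Big\{1,\ \frac{\sqrt n}N|\hat t_{y,\rm lasso}-\hat t_{y,\rm diff}|+\frac n{N^2}|\hat V(\hat e)-V_N|\Big\}.$$

Theorems 2.2 and 2.3 give ${\rm E}_\omega\delta_N\to0$. Let $O_N$ consist of those $\omega\in\Omega$ for which the slopes are unique for every sample and $\delta_N(\omega)\le({\rm E}_\omega\delta_N)^{1/2}$. Lemma A.1 and Markov's inequality give $\Pr(\omega\in O_N)\to1$. Along any sequence in $O_N$ we have $\delta_N\to0$, which implies (6) and (7). ∎

*Theorem 3.1.* The weights sum to $N$, so we may take $Pz=0$. Then

$$\sum_{i\in s}d_iz_i=N\frac{\hat Pz-\hat B\hat P\tilde f}{\hat P1},\qquad\hat B=\frac{\hat P(z\tilde f)-\hat Pz\,\hat P\tilde f/\hat P1}{\hat P\tilde f^2-(\hat P\tilde f)^2/\hat P1}.$$

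By (D1) and (15), $\hat P(z\tilde f)$ and $\hat P\tilde f^2$ have design variances $O(n^{-1}\lambda^{-2})=o(1)$. Their means differ from $P(zf_\lambda)$ and $Pf_\lambda^2$ by $o(1)$. Also $\hat Pz$ and $\hat P\tilde f$ are $O_P(n^{-1/2})$. Hence $\hat B-B=o_P(1)$, and (16) completes the proof. ∎

### A.4 Proof of Proposition 2.1

For (a), bound the maximum norm by the Euclidean norm and apply (D1) to each coordinate.

For (b), first let $a\ge0$. Write $\hat Pa=\sum_lX_l$, where $X_l$ is the contribution of cluster $l$. Each $X_l$ is the cluster's selection indicator times a nonnegative variable, and these variables are independent of one another and of the indicators. Conditioning on them and using negative association gives

$${\rm Cov}(X_l,X_{l'})\le0\quad(l\ne l'),\qquad{\rm E}\exp\Big(t\sum_lX_l\Big)\le\prod_l{\rm E}\exp(tX_l)\quad(t\in\mathbb R).$$

Furthermore, $X_l\le K_0^2\|a\|_\infty/n$ and $\sum_l{\rm E}X_l^2\le K_0^2Pa^2/n$. Splitting a general variable into positive and negative parts proves (D1).

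The same splitting and the usual Bernstein maximal inequality (Boucheron, Lugosi, and Massart 2013, chapter 2) give

$${\rm E}_{\rm p}\|(\hat P-P)(xa)\|_\infty\le C\big\{(LPa^2/n)^{1/2}+L\|a\|_\infty/n\big\}.$$

For $Pa^2\le1$, apply this to $a'=a1\{|a|\le\sqrt{n/L}\}$. The remainder $a-a'$ contributes at most $2P|a-a'|\le2\sqrt{L/n}$. ∎

### A.5 Proof of Theorem 4.1

Both examples use variables $\phi_1,\dots,\phi_H$ formed from the nonconstant columns of a Sylvester Hadamard matrix of order $H+1\to\infty$. The rows are assigned equally often to the elements of a fixed fraction of $U$, and the $\phi_j$ vanish elsewhere. They are centered and orthogonal. By Hoeffding's inequality, $\max_j|\hat P\phi_j|=O_P(\sqrt{\log n/n})$.

The law of $\sqrt n(\hat P\phi_j,\hat P\phi_k)$ is the same for all $j\ne k$, and converges to that of two independent nondegenerate normal variables. Chebyshev's inequality therefore shows that, for each fixed $a>0$,

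$$J_a=\{j:\hat P\phi_j>a/\sqrt n\}\quad\text{satisfies}\quad|J_a|/H\xrightarrow{P}\text{a positive constant}.\tag{17}$$

*Part (a).* Let $(z,e)$ take each value in $\{-1,1\}^2$ on a quarter of $U$. Put $H=N/4-1$, and support the $\phi_j$ on the quarter where $z=e=1$. The covariates are $z/2$ and the $2H$ variables $(z\pm\phi_j)/2$. Let $y=(z+e)/2$. The population least squares fit is $z/2$.

Write the lasso fit, including its intercept, as $(\alpha+\theta z+\psi)/2$ with $\psi=\sum_jt_j\phi_j$. Any slope vector producing $(\theta,t)$ has $\ell_1$ norm at least $\max(|\theta|,\|t\|_1)$. If $\|t\|_1\le\theta$, norm $\theta$ is attainable. With $D_0=\alpha+(\theta-1)z$ and $\nu=2-\alpha-\theta$, eight times the criterion equals

$$\hat P(e-D_0)^2-2\nu\hat P\psi+\hat P\psi^2+8\lambda\|\beta\|_1.\tag{18}$$

Compare the minimizer with $(\alpha,\theta,t)=(0,1,0)$. This gives $\|t\|_1=O(1/\lambda)$, so $\hat P\psi=o_P(1)$. It also gives

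$$\hat PD_0^2-2\hat P(eD_0)-2\nu\hat P\psi\le8\lambda.$$

The first term is $\{1+o_P(1)\}\{\alpha^2+(\theta-1)^2\}$. The other two are $o_P(1)(1+|\alpha|+|\theta-1|)$. Hence $\alpha\to0$ and $\theta\to1$ in probability, and $\theta,\nu\ge1/2$ with probability tending to one.

Now keep $\alpha$ and $\theta$, and replace $\psi$ by $\psi'=(2|J_a|)^{-1}\sum_{j\in J_a}\phi_j$. This can be done without increasing the penalty. Since $\hat P\psi'^2\le2P\psi'^2\le1/|J_a|$, (17) and (18) imply

$$\hat P\psi\ge\hat P\psi'-\hat P\psi'^2\ge\frac a{2\sqrt n}-O_P(1/n).$$

As $a$ is arbitrary, $\sqrt n\hat P\psi\to\infty$ in probability. Finally, $\hat t_{y,\rm lasso}-t_y=N\alpha/2$, and the intercept equation is

$$\alpha\hat P1=\hat Pe-(\theta-1)\hat Pz-\hat P\psi=-\hat P\psi+O_P(n^{-1/2}).$$

This proves (a).

*Part (b).* Fix $0<\tau<(\gamma-1/4)/2$, and take $H\asymp n^{1/2+\tau}$ with $H+1$ a power of two. Let $e=1$ on half of $U$ and $e=-1$ on the other half. Let $x=(\phi_1,\dots,\phi_H)^T$ be supported where $e=1$. Put $y=x^T\beta_N+e/2$, where every entry of $\beta_N$ equals $H^{-1/2}$. Then $M=I/2$, $xe=x$ and $Py^2=3/4$.

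The matrix $\hat P(xx^T)$ is a principal submatrix of a symmetric matrix whose eigenvalues are the realized sampling fractions of the $H+1$ groups sharing a Hadamard row. Also $\|\hat Px\|^2=O_P(H/n)$. By Hoeffding's inequality, $\hat M-I/2$ therefore has spectral norm $O_P(\eta)$, where $\eta=\sqrt{H\log n/n}\to0$. Our choice of $\tau$ ensures

$$\lambda\sqrt H\to0,\qquad\eta H\lambda\to0.\tag{19}$$

Let $g=\hat b-\hat M\beta_N=\frac12(1-\hat Pe/\hat P1)\hat Px$. Then $\|g-\lambda\omega\|_\infty=O_P(\lambda)$, and

$$\beta_N+\hat M^{-1}(g-\lambda\omega)=\beta_N+2(g-\lambda\omega)+R,\qquad\|R\|=O_P(\eta\lambda\sqrt H)=o_P(H^{-1/2}).$$

By (19), all entries of this vector are positive with probability tending to one. It then satisfies (9) for $(\hat M,\hat b)$ and equals $\hat\beta$.

Conditioning on $\omega$ gives $\lambda\hat P(x^T\omega)=O_P(\lambda\sqrt{H/n})=o_P(n^{-1/2})$. Likewise $|(\hat Px)^TR|\le\|\hat Px\|\,\|R\|=o_P(n^{-1/2})$. Therefore

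$$\frac{\hat t_{y,\rm lasso}-t_y}N=\frac{\hat Pe/2-(\hat Px)^T(\hat\beta-\beta_N)}{\hat P1}=-\{1+o_P(1)\}\|\hat Px\|^2+O_P(n^{-1/2}).$$

By (17), $\sqrt n\|\hat Px\|^2\ge|J_1|/\sqrt n\to\infty$ in probability. ∎

## References

Abernethy, J., C. Lee, A. Sinha, and A. Tewari (2014), "Online Linear Optimization via Smoothing," *Proceedings of the 27th Conference on Learning Theory*.

An, Z., M. Dagdoug, D. Haziza, and Y. Tillé (2026), "Agnostic Model-Assisted Estimation with Machine Learning for Survey Data," arXiv:2609.10904.

Bloniarz, A., H. Liu, C.-H. Zhang, J. S. Sekhon, and B. Yu (2016), "Lasso Adjustments of Treatment Effect Estimates in Randomized Experiments," *Proceedings of the National Academy of Sciences*, 113, 7383–7390.

Boucheron, S., G. Lugosi, and P. Massart (2013), *Concentration Inequalities*, Oxford: Oxford University Press.

Brändén, P., and J. Jonasson (2012), "Negative Dependence in Sampling," *Scandinavian Journal of Statistics*, 39, 830–838.

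Chaudhuri, K., C. Monteleoni, and A. D. Sarwate (2011), "Differentially Private Empirical Risk Minimization," *Journal of Machine Learning Research*, 12, 1069–1109.

Cummings, R., K. Ligett, K. Nissim, A. Roth, and Z. S. Wu (2016), "Adaptive Learning with Robust Generalization Guarantees," *Proceedings of the 29th Conference on Learning Theory*.

Greenshtein, E., and Y. Ritov (2004), "Persistence in High-Dimensional Linear Predictor Selection and the Virtue of Overparametrization," *Bernoulli*, 10, 971–988.

Hájek, J. (1960), "Limiting Distributions in Simple Random Sampling from a Finite Population," *Publications of the Mathematical Institute of the Hungarian Academy of Sciences*, 5, 361–374.

Joag-Dev, K., and F. Proschan (1983), "Negative Association of Random Variables with Applications," *Annals of Statistics*, 11, 286–295.

Kakehi, H. (2026), "Regression Adjustment for Ratios of Treatment Effects in Randomized Experiments," arXiv:2610.35666.

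Lei, L., and P. Ding (2021), "Regression Adjustment in Completely Randomized Experiments with a Diverging Number of Covariates," *Biometrika*, 108, 815–828.

McConville, K. S., F. J. Breidt, T. C. M. Lee, and G. G. Moisen (2017), "Model-Assisted Survey Regression Estimation with the Lasso," *Journal of Survey Statistics and Methodology*, 5, 131–158.

Meinshausen, N., and P. Bühlmann (2010), "Stability Selection," *Journal of the Royal Statistical Society, Series B*, 72, 417–473.

Sinai, A., L. Lei, X. Luo, and W. Zheng (2026), "How to Fit Predictive Models for Design-Based Inference under Complex Sampling," arXiv:2612.29917.

Ta, T., J. Shao, Q. Li, and L. Wang (2020), "Generalized Regression Estimators with High-Dimensional Covariates," *Statistica Sinica*, 30, 1135–1154.

Tian Harris, X., S. Panigrahi, J. Markovic, N. Bi, and J. Taylor (2016), "Selective Sampling after Solving a Convex Problem," arXiv:1609.05609.

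Tibshirani, R. (1996), "Regression Shrinkage and Selection via the Lasso," *Journal of the Royal Statistical Society, Series B*, 58, 267–288.

White, G. W., K. S. McConville, and C. S. Schumacher (2026), "A Penalized Logistic Generalized Regression Estimator," arXiv:2608.28852.

Wu, C., and R. R. Sitter (2001), "A Model-Calibration Approach to Using Complete Auxiliary Information from Survey Data," *Journal of the American Statistical Association*, 96, 185–193.

Zhou, Q. (2014), "Monte Carlo Simulation for Lasso-Type Problems by Estimator Augmentation," *Journal of the American Statistical Association*, 109, 1495–1516.

Zhu, K., H. Liu, and Y. Yang (2021), "Design-Based Theory for Lasso Adjustment in Randomized Block Experiments and Rerandomized Experiments," arXiv:2109.11271.

Zrnic, T., and M. I. Jordan (2023), "Post-Selection Inference via Algorithmic Stability," *Annals of Statistics*, 51, 1666–1691.
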